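# A Sharp Asymmetry Threshold near the DFP End of the Broyden Class for Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

Abstract—**Symmetric quasi-Newton updates are sometimes applied to equations whose Jacobian is not symmetric. We ask how much asymmetry they tolerate. We consider the convex Broyden class with unit steps, with parameter $\phi=0$ for BFGS and $\phi=1$ for DFP, at a root where the Jacobian has a positive definite symmetric part. A method is called stable if it converges locally and R-linearly, with errors bounded by a multiple of the initial error, from every symmetric positive definite initial matrix. For $\phi<1$ the tolerable asymmetry is of order $\sqrt{1-\phi}$, uniformly in the dimension. For all $\phi<1$ sufficiently close to 1 we find the threshold exactly. It is an algebraic function of $\phi$, asymptotic to $\frac34\sqrt{1-\phi}$. The DFP method tolerates no asymmetry: it has exponentially divergent runs on every nonsymmetric linear system of this kind, and in two variables they fill an open set of initial data.**

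Index Terms—**Broyden class, DFP method, nonsymmetric nonlinear equations, local convergence.**

## I. Introduction

We study the system

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ has a continuous Jacobian $J(x)$ near a root $x^*$. Norms are Euclidean or spectral. Write $A=J(x^*)=G+S$ with $G$ symmetric and $S$ skew-symmetric. We assume that $G$ is positive definite, and we measure the asymmetry of (1.1) by

$$\varepsilon=\|G^{-1/2}SG^{-1/2}\|. \tag{1.2}$$

A quasi-Newton method takes the step $d_k=-B_k^{-1}F_k$, where $F_k=F(x_k)$. With $y_k=F_{k+1}-F_k$, the convex Broyden class [1] consists of the symmetric updates

$$B_{k+1}=B_k-\frac{B_kd_kd_k^TB_k}{d_k^TB_kd_k}+\frac{y_ky_k^T}{y_k^Td_k}+\phi\,(d_k^TB_kd_k)\,w_kw_k^T,\qquad w_k=\frac{y_k}{y_k^Td_k}-\frac{B_kd_k}{d_k^TB_kd_k}, \tag{1.3}$$

where $0\le\phi\le1$. Its endpoints are BFGS ($\phi=0$) and DFP ($\phi=1$).

Yuan et al. [14] use the BFGS update in a trust region method for (1.1). Zeng and Fu [15] question its suitability for nonsymmetric equations and replace it by Broyden's rank-one update. With unit steps, the rank-one method solves any nonsingular linear system in at most $2n$ steps, provided that its matrices remain nonsingular [6]. The doubt raised in [15] is not quantified there. It leads to our question: how much asymmetry does it take to destroy the convergence of (1.3)?

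The local theory of Broyden, Dennis and Moré [2] and of Griewank and Toint [7] treats (1.3) when $\varepsilon=0$. So do the explicit rates of Rodomanov and Nesterov [13] and the method of Li and Fukushima [10]. Jiang and Mokhtari [8] treat nonsymmetric monotone equations, but with a different update. The results closest to ours concern minimization. Powell [12] shows that DFP with unit steps can be very slow on a quadratic in two variables, although it converges. Byrd, Nocedal and Yuan [4] prove global convergence on convex problems for $\phi<1$, with estimates that degenerate as $\phi\to1$. We know of no earlier asymmetry threshold at this end of the class.

For $0\le\phi<1$, define $\bar\varepsilon=\bar\varepsilon(\phi)$ by

$$\frac{\bar\varepsilon}{\sqrt{1+\bar\varepsilon^2}}=\frac{3-\phi-\sqrt{(1-\phi)^2+4\phi^2}}{4\sqrt{1-\phi}}. \tag{1.4}$$

The right side is positive and at most $\frac34\sqrt{1-\phi}$, and $\bar\varepsilon\sim\frac34\sqrt{1-\phi}$ as $\phi\to1$. We prove the following for unit steps, with stability as in Definition 2.1. The constants $c_0>0$ and $\phi_0<1$ are absolute.

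1. For $\phi_0\le\phi<1$, the method is stable **if and only if** $\varepsilon<\bar\varepsilon(\phi)$.
2. For every $\phi\in[0,1)$, it is stable if $\varepsilon<c_0\sqrt{1-\phi}$ and is not stable if $\varepsilon\ge\bar\varepsilon(\phi)$.
3. For Lipschitz $J$, the DFP method is stable if and only if $\varepsilon=0$. On every linear system with $\varepsilon>0$ it has exponentially divergent runs.

The proofs use the trace–determinant function of Byrd and Nocedal [3] and the quantity $F_k^TB_k^{-1}F_k$ studied by Powell [11]. Runs that repeat themselves up to rotation and scaling have been used for other purposes by Dai [5] and by Lewis and Overton [9]. Our main step is a Lyapunov function whose increment is largest exactly on a critical run of this kind.

## II. The quasi-Newton method

This section states the method and the notion of convergence. We take full steps, as the superlinear analysis of a trust region method such as [15] eventually requires.

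**Algorithm 1**

**Step 0** Choose $\phi\in[0,1]$, a point $x_0$ and a symmetric positive definite $B_0$. Set $k:=0$.

**Step 1** If $F_k=0$, stop.

**Step 2** Set $d_k=-B_k^{-1}F_k$ and $x_{k+1}=x_k+d_k$.

**Step 3** Compute $B_{k+1}$ from (1.3), set $k:=k+1$ and return to Step 1.

A run is well defined if $y_k^Td_k>0$ at every step. All $B_k$ are then positive definite.

**Definition 2.1** Algorithm 1 is *stable* at $x^*$ if, for every symmetric positive definite $B_0$, there are $C,c>0$ such that each run with $x_0$ sufficiently close to $x^*$ is well defined and satisfies

$$\|x_k-x^*\|\le Ce^{-ck}\|x_0-x^*\|. \tag{2.1}$$

The algorithm and $\varepsilon$ are invariant under the changes of variables $x\mapsto Tx$, $F\mapsto T^{-T}F$, $B\mapsto T^{-T}BT^{-1}$. Hence each counterexample below can be rewritten with $B_0=I$ and the same $\varepsilon$.

## III. Convergence analysis

The following assumption holds throughout this section.

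**Assumption 3.1** (1) $F$ is continuously differentiable near $x^*$, and $F(x^*)=0$.

(2) The symmetric part $G$ of $J(x^*)$ is positive definite.

By invariance we take $x^*=0$ and $G=I$, so that $A=I+S$ and $\|S\|=\varepsilon$. Put

$$\delta=1-\phi,\qquad q_k=F_k^TB_k^{-1}F_k,\qquad \omega(t)=t-1-\ln t.$$

For $t>0$ we have

$$t\le2\omega(t)+2,\qquad |\ln t|\le\omega(t)+1,\qquad (t-1)^2\le2\max\{1,t\}\,\omega(t). \tag{3.1}$$

To describe one step, set

$$m=\frac{y_k^Td_k}{\|d_k\|^2},\qquad u=\frac{d_k}{\|d_k\|},\qquad z=\frac{y_k}{m\|d_k\|},\qquad B=\frac{B_k}{m},\qquad H=B^{-1},$$

$$a=u^TBu,\qquad h=z^THz,\qquad \nu=ah-1,\qquad p=z-u,\qquad w=z-Bu/a.$$

Since $u^Tz=1$, we have $\nu\ge0$, and both $p$ and $w$ are orthogonal to $u$. Let

$$\sigma=\|p\|,\qquad \Lambda=1+\sigma^2,\qquad \xi=\|w\|,\qquad \sigma_1=p^Tw/\xi,$$

with $\sigma_1=0$ if $\xi=0$. If $\|J-A\|\le\eta<1$ on the segment $[x_k,x_{k+1}]$, then

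$$|m-1|\le\eta,\qquad |\sigma_1|\le\sigma\le\frac{\varepsilon+\eta}{1-\eta}. \tag{3.2}$$

**Lemma 3.1** One step changes $\operatorname{tr}B_k$ by $m\Delta_B$ and $\operatorname{tr}B_k^{-1}$ by $\Delta_H/m$. It multiplies $\|F_k\|$, $q_k$ and $\det B_k$ by $r$, $\varrho$ and $b$, respectively. Here

$$\Delta_B=(1-a)\Lambda+a(2\sigma_1\xi-\delta\xi^2),\qquad b=\frac{1+\phi\nu}{a}=\phi h+\frac{\delta}{a}, \tag{3.3}$$

$$r^2=\frac{\|z-Bu\|^2}{\|Bu\|^2}=1+\frac{(1-2a)\Lambda+2a\sigma_1\xi}{a^2(\Lambda-2\sigma_1\xi+\xi^2)},\qquad \varrho=\frac{(1-a)^2}{a}+\frac{\nu}{1+\phi\nu}. \tag{3.4}$$

If $\phi>0$, then

$$\Delta_H\le1-h+h\sigma^2/\phi. \tag{3.5}$$

If also $\xi>0$, put $\beta=\frac{\phi(1+\nu)}{1+\phi\nu}$ and $g=\frac{\nu}{(1+\nu)\xi}$. Then

$$\Delta_H\le\hat\Delta_H:=1-h+h\left[2\sigma_1g-\beta(1+\sigma_1^2)g^2+\frac{(\sigma^2-\sigma_1^2)(1-\beta\sigma_1g)^2}{\beta}\right], \tag{3.6}$$

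with equality when $p$ and $Hz$ lie in the span of $u$ and $w$.

**Proof** We have $B_{k+1}/m=B_+:=\bar B+\phi aww^T$, where $\bar B=B-Buu^TB/a+zz^T$. The formulas for $\Delta_B$ and $r$ follow from $Bu=a(z-w)$.

The BFGS matrix $\bar B$ has determinant $\det B/a$ and inverse

$$\bar H=(I-uz^T)H(I-zu^T)+uu^T.$$

With $v=Hz/h-u$ we get $\bar Hw=hv$ and $w^T\bar Hw=\nu/a$. The rank-one formulas for the determinant and the inverse give $b$ and

$$B_+^{-1}=\bar H-\beta hvv^T,\qquad w^TB_+^{-1}w=\frac{\nu}{a(1+\phi\nu)}.$$

Since $z-Bu=(1-a)z+aw$ and $B_+^{-1}z=u$, the formula for $\varrho$ follows.

Next, $z^Tv=0$ gives $u^Tv=-p^Tv$. Taking traces, we obtain

$$\Delta_H=1-h+h\,(2p^Tv-\beta\|v\|^2).$$

This implies (3.5), because $\beta\ge\phi$.

Finally, write $v=-(p^Tv)u+gw/\xi+v'$ with $v'\perp u,w$. Then $p^Tv=\sigma_1g+\zeta$, where $\zeta^2\le(\sigma^2-\sigma_1^2)\|v'\|^2$, and

$$2p^Tv-\beta\|v\|^2=2\sigma_1g-\beta(1+\sigma_1^2)g^2+2\zeta(1-\beta\sigma_1g)-\beta\zeta^2-\beta\|v'\|^2.$$

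Dropping $-\beta\zeta^2$ and maximizing over $\|v'\|$ gives (3.6). In the stated case $v'=0$ and $\sigma_1^2=\sigma^2$, so equality holds. ∎

### A. Runs that do not converge

Let $F(x)=Ax$ with $\varepsilon>0$. There is an invariant plane of $S$ that can be identified with $\mathbb C$ so that $A$ acts on it as $1+i\varepsilon$. Take $x_0$ in this plane, and let $B_0$ be the identity on its orthogonal complement. The run then stays in the plane, with $m=1$ and $\Lambda=1+\varepsilon^2$.

In the frame $(u,iu)$ write $Bu=a(1,t)^T$. In all the runs below $t<\varepsilon$, so $\xi=\varepsilon-t$. The next matrix and the next step are

$$B_+=\begin{pmatrix}1&\varepsilon\\ \varepsilon&\varepsilon^2+D\end{pmatrix},\qquad d_+=\|d\|\begin{pmatrix}a-1+\varepsilon\gamma\\-\gamma\end{pmatrix},\qquad D=\frac{\det B}{a}+\phi a\xi^2,\qquad \gamma=\frac{a\xi}{D}. \tag{3.7}$$

**Lemma 3.2** Let $\phi<1$ and $\varepsilon\ge\bar\varepsilon(\phi)$. For $F(x)=Ax$ there is a run with $x_0\ne0$ and

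$$x_k=\rho^kx_0,\qquad B_k=O^kB_0O^{-k},$$

where $\rho\in\mathbb C$ and $O$ rotates the plane by $\arg\rho$. We have $|\rho|=1$ if $\varepsilon=\bar\varepsilon$, and $|\rho|>1$ otherwise.

**Proof** For $\ell>0$ put

$$W(\ell)=\tfrac12\left(\sqrt{\ell^2+4\phi^2}-\ell\right),\qquad \Sigma(\ell)=\frac{1-W(\ell)}{2\sqrt\ell}.$$

Then $\Sigma(\delta)$ is the right side of (1.4), and $\Sigma(\ell)\to\infty$ as $\ell\to0$. So $\Sigma(\ell)=\varepsilon/\sqrt\Lambda$ has the solution $\ell=\delta$ if $\varepsilon=\bar\varepsilon$, and a solution $\ell<\delta$ otherwise. With $W=W(\ell)$, set

$$\xi=\sqrt{\Lambda/\ell},\qquad a=1+\frac{\phi}{\ell+W},\qquad t=\varepsilon-\xi,\qquad M=1+t^2. \tag{3.8}$$

Since $2\varepsilon=(1-W)\xi$, we have $M=(\ell+W)\xi^2$. Together with $W(\ell+W)=\phi^2$, this gives

$$(a-1)M=\phi\xi^2,\qquad a(2-a)M=\Lambda.$$

Take

$$B_0=a\begin{pmatrix}1&t\\t&1+2t^2\end{pmatrix},$$

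and choose $x_0$ so that $d_0=(1,0)^T$. Then $D=a^2M=\det B_0$ and $\gamma=\xi/(aM)$. Moreover $F_1=\rho F_0$, where

$$\rho=1-\frac{1+i\varepsilon}{a(1+it)}=1-\frac{\Lambda-\varepsilon\xi+i\xi}{aM}=a-1+\varepsilon\gamma-i\gamma.$$

By (3.7), $d_1=\rho d_0$. Thus the positive definite matrices $B_1$ and $OB_0O^{-1}$ agree on $d_1$ and have the same determinant, so they are equal. Since $O$ commutes with $A$, the step repeats. Finally,

$$|\rho|^2=\frac{a^2M-2a(1+\varepsilon t)+\Lambda}{a^2M}=\frac{2\xi(\xi-\varepsilon)}{aM}=\frac{1+W}{\ell+\phi+W}.$$

This equals 1 for $\ell=\delta$ and exceeds 1 for $\ell<\delta$. ∎

For DFP we use runs in which short and long steps alternate.

**Lemma 3.3** Let $\phi=1$, $\varepsilon>0$ and $F(x)=Ax$. There are runs for which $\lim\|F_k\|^{1/k}$ exists, exceeds 1 and is arbitrarily close to $(1+\varepsilon^2)^{1/4}$. If $n=2$, such runs start from a nonempty open set of pairs $(x_0,B_0)$.

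**Proof** Put $\mu=a-1$ and $\chi=a\xi=\gamma D$. By (3.7),

$$\det B=aD-\chi^2,\qquad \operatorname{tr}B=a\Lambda-2\varepsilon\chi+D.$$

Since $\det(B-A)=\det B-\operatorname{tr}B+\Lambda$ in the plane, $B-A$ is singular there exactly when

$$\mu(D-\Lambda)=\chi(\chi-2\varepsilon). \tag{3.9}$$

By the secant equation, this holds at every step after the first. Assume (3.9), and put

$$P=(\mu+\varepsilon\gamma)^2+\gamma^2,\qquad N=(\mu+2\varepsilon\gamma)^2+\Lambda^2\gamma^2/D.$$

From (3.7) we get $\|d_+\|^2=P\|d\|^2$ and $(Ad_+)^TB_+^{-1}Ad_+=N\|d\|^2$. Hence $h_+=N/P$. Also $\chi=\varepsilon u^TBu-\det(u,Bu)$ and $B_+d_+=\|d\|(\mu,\varepsilon\mu-\chi)^T$, so

$$P\chi_+=\mu\chi+2\varepsilon\gamma\chi-\Lambda\gamma\mu=\gamma\chi^2.$$

Since $b=h$ for DFP, we obtain the recursion

$$D_+=DN/P,\qquad \gamma_+=\gamma^3D/N. \tag{3.10}$$

Let $\gamma$ lie in a compact interval $I\subset(0,2\varepsilon/\Lambda)$, and let $D$ be large. Write $\simeq$ for equality up to a factor $1+O(1/D)$, uniformly on $I$. At the first of two steps, (3.9) and (3.10) give

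$$\mu\simeq\gamma^2D,\qquad P\simeq N\simeq\gamma^4D^2,\qquad D_+\simeq D,\qquad \gamma_+\simeq1/(\gamma D).$$

At the second, $\mu_+=\gamma_+(1/\gamma-2\varepsilon+O(1/D))$. Therefore

$$N_+\simeq\frac{\gamma_+^2}{\gamma^2},\qquad P_+\simeq\frac{\gamma_+^2}{\gamma^2\,\Gamma(\gamma)},\qquad\text{where}\quad \Gamma(\gamma)=\frac1{1-2\varepsilon\gamma+\Lambda\gamma^2}>1.$$

It follows that

$$\gamma_{++}\simeq\gamma,\qquad D_{++}\simeq\Gamma(\gamma)D,\qquad \|d_{++}\|^2\simeq\|d\|^2/\Gamma(\gamma). \tag{3.11}$$

Choose $\gamma_0$ in the interior of $I$ and $D_0$ large, and define $\mu_0$ by (3.9). These data come from a positive definite $B_0$, because $a>0$ and

$$aD-\chi^2=D+\Lambda\mu-2\varepsilon\chi\simeq D/\Gamma(\gamma).$$

By induction in (3.11), $D_{2j}$ grows geometrically and the total variation of $\gamma_{2j}$ is $O(1/D_0)$. So $\gamma_{2j}$ stays in $I$ and has a limit $\gamma_\infty$. Both $\|F_{2j}\|$ and $\|F_{2j+1}\|$ are comparable to $D_{2j}\|d_{2j}\|$. Hence $\|F_k\|^{1/k}\to\Gamma(\gamma_\infty)^{1/4}$. Now take $\gamma_0=\varepsilon/\Lambda$, where $\Gamma=\Lambda$.

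If $n=2$, then $(\gamma_2,D_2)$ depends continuously on $(x_0,B_0)$, and (3.9) holds automatically at $k=2$. The same induction therefore applies to all nearby initial data. ∎

**Theorem 3.1** (1) Algorithm 1 is not stable if $\phi<1$ and $\varepsilon\ge\bar\varepsilon(\phi)$, or if $\phi=1$ and $\varepsilon>0$.

(2) Let $\phi<1$, $\varepsilon>\bar\varepsilon(\phi)$, and let $J$ be Lipschitz near $x^*$. Then some fixed neighborhood of $x^*$ is left by runs that start arbitrarily close to $x^*$, with $B_0$ in a fixed compact set of positive definite matrices.

**Proof** (1) Let $(\hat x_k,\hat B_k)$ be the linear run from Lemma 3.2 or 3.3. Start the run for $F$ at $(\alpha\hat x_0,\hat B_0)$. For each $k$, we have $x_k/\alpha\to\hat x_k$ as $\alpha\to0$. So (2.1) would imply $\hat x_k\to0$, which is false.

(2) Take $\rho$ and $O$ from Lemma 3.2. We seek a run indexed by $k\le0$ of the form

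$$x_k=\alpha|\rho|^kO^k\tilde x_k,\qquad B_k=O^k\tilde B_kO^{-k}.$$

In these variables the linear iteration is a smooth map with fixed point $(\hat x_0,\hat B_0)$. Let $\mathcal M$ be its derivative there. Near this point, the iteration for $F$ differs from it by $O(\alpha|\rho|^k)$ in the $C^1$ norm. The deviation $\zeta_k$ from the fixed point must therefore satisfy

$$\zeta_{k+1}-\mathcal M\zeta_k=e_k(\zeta_k),\qquad k<0.$$

Here $\|e_k(0)\|\le C\alpha|\rho|^k$, and $e_k$ has Lipschitz constant at most $C(R+\alpha)$ on a small ball $\|\zeta\|\le R$.

Choose $\rho_1\in(1,|\rho|)$ that is not the modulus of an eigenvalue of $\mathcal M$. In the norm $\sup_k\rho_1^{-k}\|\zeta_k\|$, the operator on the left has a bounded right inverse. It is obtained by summing over the past on the spectral subspace inside the circle of radius $\rho_1$, and over the future on the other subspace. For small $R$, and then small $\alpha$, the contraction principle gives a solution of norm at most $R$.

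Thus $x_0\ne0$, $x_k\to0$ as $k\to-\infty$, and the $B_k$ stay in a compact set of positive definite matrices. Starting this run at large negative indices proves the claim. ∎

### B. Stability for small asymmetry

We use Lyapunov functions of the form

$$V_k=\alpha_1\ln\|F_k\|^2+\alpha_2\ln q_k+\Psi(B_k),\qquad \alpha:=2(\alpha_1+\alpha_2)>0.$$

If the run stops at $x_k$, we put $V_k=-\infty$.

**Lemma 3.4** Suppose that $V_k\ge\alpha\ln(\|F_k\|+\|d_k\|)-C$ for a fixed $C$. Suppose also that there are $\varepsilon'>\varepsilon$ and $\eta,c>0$ such that $V_{k+1}\le V_k-c$ whenever $\sigma\le\varepsilon'$ and $|m-1|\le\eta$. Then Algorithm 1 is stable.

**Proof** Choose a ball $U$ about 0 in which $\|x\|\le2\|F(x)\|$ and every step satisfies the two conditions. This is possible by (3.2). For fixed $B_0$ we have $V_0\le\alpha\ln\|x_0\|+C'$. So, if $x_0,\dots,x_k\in U$, then

$$\|F_k\|+\|d_k\|\le C''e^{-ck/\alpha}\|x_0\|.$$

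Since $\|x_{k+1}\|\le2\|F_k\|+\|d_k\|$, the run stays in $U$ for small $x_0$, and (2.1) follows. ∎

**Theorem 3.2** (1) There is an absolute constant $c_0>0$ such that Algorithm 1 is stable whenever $\varepsilon<c_0\sqrt{1-\phi}$.

(2) It is stable if $\phi=1$, $\varepsilon=0$ and $J$ is Lipschitz near $x^*$.

Part (2) belongs to the classical theory [2, 7] and is included for completeness.

**Proof** Let

$$\psi(B)=\operatorname{tr}B-\ln\det B,\qquad \Omega=\omega(a)+\delta a\xi^2+\ln(1+\phi\nu).$$

By (3.3),

$$\psi(B_{k+1})-\psi(B_k)=-\Omega+(1-a)\sigma^2+2a\sigma_1\xi+(m-1)\Delta_B. \tag{3.12}$$

Assume $\sigma\le1$. If $\phi\le\frac12$, let $Z_k=\|F_k\|^2$ and use $r^2\le4(1-a)^2/a^2+2\xi^2$. If $\phi>\frac12$, let $Z_k=q_k$ and use $\varrho\le(1-a)^2/a+2\ln(1+\phi\nu)$. In both cases (3.1) gives $Z_{k+1}/Z_k\le C\Omega e^{2\Omega}$ with an absolute $C$. Hence, for an absolute $N_0\ge3$,

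$$\ln(Z_{k+1}/Z_k)\le\tfrac12N_0\Omega-2. \tag{3.13}$$

Put $V_k=\ln Z_k+N_0\psi(B_k)$. Applying (3.1) to the eigenvalues of $B_k$ gives the lower bound required in Lemma 3.4.

(1) Let $\sigma\le c_0\sqrt\delta$ and $|m-1|\le c_0<1$. Then $|2a\sigma_1\xi|\le c_0a(1+\delta\xi^2)$. By (3.1), the last three terms in (3.12) sum to at most $Cc_0(1+\Omega)$, with an absolute $C$. If $N_0Cc_0\le1$, we obtain $V_{k+1}\le V_k-1$, and Lemma 3.4 applies.

(2) As long as $\psi(B_k)\le\psi(B_0)+1$, the matrices $B_k$ and $B_k^{-1}$ are bounded. The last three terms in (3.12) are then $O(\|x_k\|)$. Near 0, therefore, $V_k$ decreases by at least 1 at each step, and $\|x_k\|\le Ce^{-k/2}\|x_0\|$ as in Lemma 3.4. Summing (3.12) gives $\psi(B_{k+1})\le\psi(B_0)+C\|x_0\|$. This closes the induction for small $x_0$. ∎

### C. The exact threshold

Let $\delta$ be small, and introduce the variables

$$\theta=\sqrt\delta,\qquad \xi=\tau/\theta,\qquad h=1+\theta X,\qquad \sigma_1=\theta\kappa,\qquad \sigma=\theta s,\qquad \lambda=1-1/a.$$

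By Lemma 3.1, the quantities

$$f_0=\delta^{-1}(\ln r^2+2\hat\Delta_H+2\ln b),\qquad f_1=\ln\varrho,\qquad f_2=\Delta_B,\qquad f_3=\theta^{-1}\ln b$$

are explicit functions of $(a,\tau,X,\kappa,s)$ and $\theta$ that do not depend on $n$. For $a>1$ and $\tau>0$, expansion in $\theta$ gives

$$\ln r^2=\delta\left[\frac{2\kappa(1-\lambda)}{\tau}-\frac{1-\lambda^2}{\tau^2}\right]+O(\theta^3),$$

$$\hat\Delta_H+\ln b=\delta\left[\frac{2\kappa\lambda}{\tau}-\frac{\lambda^2}{\tau^2}-\lambda-\frac{X^2}2+s^2-\kappa^2\right]+O(\theta^3).$$

Thus the $f_i$ extend analytically, jointly in all variables, to $\theta=0$. Their values there are

$$\begin{aligned}f_0&=\frac{2\kappa(1+\lambda)}{\tau}-\frac{1+\lambda^2}{\tau^2}-2\lambda-X^2+2(s^2-\kappa^2),\\ f_1&=\ln(a-1),\qquad f_2=1-a+a(2\kappa\tau-\tau^2),\qquad f_3=X.\end{aligned} \tag{3.14}$$

**Lemma 3.5** Let $L_0=f_0+\frac12f_1+\frac14f_2$ at $\theta=0$. On the set $a>1$, $\tau>0$, $|\kappa|\le s\le\frac34$, we have $L_0\le0$, with equality only at

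$$Y_0=(a,\tau,X,\kappa,s)=(2,1,0,\tfrac34,\tfrac34).$$

At $Y_0$, the Hessian of $L_0$ in $(a,\tau,X)$ is negative definite, $\partial_\kappa L_0=1$ and $\partial_sL_0=3$.

**Proof** Put $T=1-2/a$, $j=\frac34-\kappa\ge0$ and

$$K=\frac{2(1+\lambda)}\tau+\frac{a\tau}2,\qquad Q_1=\frac a4\left[(\tau-1)^2+\frac{(\tau-1+T)^2}{2\tau}\right],\qquad Q_2=\left(\frac1\tau-1\right)^2+\left(\frac\lambda\tau-\frac12\right)^2.$$

Since $\frac12\ln(a-1)=\operatorname{artanh}T$, expanding the squares shows that

$$L_0=(\operatorname{artanh}T-T-Q_1)-Q_2-X^2+\left[j(3-K)-2j^2\right]-2\left(\tfrac9{16}-s^2\right). \tag{3.15}$$

The first term is nonpositive. This is clear for $T\le0$, so let $0<T<1$. The bracket in $Q_1$ is at least $T^2/3$, by the Cauchy–Schwarz inequality when $\tau\le1$ and by monotonicity when $\tau\ge1$. Since $a=2/(1-T)$,

$$Q_1\ge\frac{T^2}{6(1-T)}\ge\frac{T^3}{3(1-T^2)}\ge\operatorname{artanh}T-T.$$

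Next, $a\tau/2\ge1-1/(2\tau)$ gives

$$3-K\le\frac32\left(1-\frac1\tau\right)+2\left(\frac12-\frac\lambda\tau\right)\le\frac52\sqrt{Q_2}.$$

Hence $j(3-K)-2j^2\le\frac{25}{32}Q_2$, and $L_0\le0$. Equality forces $Q_2=X=0$ and $s=\frac34$. Then $a=2$, $\tau=1$ and $K=4$, so $j=0$.

For $\kappa=s=\frac34$ we have $L_0\le-Q_2-X^2$, which proves the claim about the Hessian. The two derivatives are $K-4\kappa$ and $4s$. ∎

We now choose the weights of the Lyapunov function. On the run of Lemma 3.2 with $\varepsilon=\bar\varepsilon$, each step only rotates $F_k$ and $B_k$. Hence $r=\varrho=b=1$ and $\Delta_B=\Delta_H=\hat\Delta_H=0$, so all four $f_i$ vanish. By (3.8) and $b=1$, the corresponding point $Y_\theta$ has coordinates

$$a=1+\frac\phi{\delta+W(\delta)},\qquad \tau=\sqrt{1+\bar\varepsilon^2},\qquad X=\frac{\theta\lambda}\phi,\qquad \kappa=s=\frac{\bar\varepsilon}\theta.$$

With $\phi=1-\delta$, the function $W(\delta)=1-\frac32\delta+O(\delta^2)$ is analytic. So $Y_\theta$ is analytic in $\theta$ and equals $Y_0$ at $\theta=0$.

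At $\theta=0$, the gradients of $f_1,f_2,f_3$ in $(a,\tau,X)$ at $Y_0$ are

$$(1,0,0),\qquad(-\tfrac12,-1,0),\qquad(0,0,1).$$

They are linearly independent. Hence there are unique analytic coefficients for which

$$L_\theta=f_0+c_1f_1+c_2f_2+\tilde c_3f_3$$

has zero gradient in $(a,\tau,X)$ at $Y_\theta$. By Lemma 3.5 they equal $\frac12,\frac14,0$ at $\theta=0$. In particular, $c_3=\tilde c_3/\theta$ is bounded. Define

$$V_k=\frac1\delta\left(\ln\|F_k\|^2+2\operatorname{tr}B_k^{-1}+2\ln\det B_k\right)+c_1\ln q_k+c_2\operatorname{tr}B_k+c_3\ln\det B_k. \tag{3.16}$$

When $m=1$, its increment is

$$\mathcal L=\delta^{-1}(\ln r^2+2\Delta_H+2\ln b)+c_1\ln\varrho+c_2\Delta_B+c_3\ln b.$$

The next lemma deals with the steps to which the expansions (3.14) do not apply.

**Lemma 3.6** There is a compact set $\mathcal C\subset\{a>1,\ \tau>0\}\subset R^5$ with the following property. For all sufficiently small $\delta$, every step with $\sigma\le\bar\varepsilon$ and $\mathcal L\ge-1$ has $(a,\tau,X,\kappa,s)\in\mathcal C$. Neither $\mathcal C$ nor the bound on $\delta$ depends on $n$.

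**Proof** All constants in this proof are absolute. For small $\delta$ we have $\sigma\le0.8\,\theta$ and $c_1,c_2\in[\frac15,1]$. Lemma 3.1 and $1/a\le h$ give

$$\Delta_B\le2-\tfrac a5(1+\tau^2),\qquad \Delta_H\le1-h+\delta h,\qquad \phi h\le b\le h,\qquad \varrho\le a+h. \tag{3.17}$$

Write $\omega=\omega(h)$. By (3.1),

$$\mathcal L\le\frac{\ln r^2-2\omega}{\delta}+C(1+\omega)+c_1\ln\varrho-\frac a{25}(1+\tau^2),\qquad c_1\ln\varrho\le\frac a{50}+C(1+\omega). \tag{3.18}$$

Let $\vartheta=1/\|Bu\|\le1/a$. Since $z^TBu\ge a-\sigma\|Bu\|$,

$$r^2\le1+2\sigma\vartheta-(2a-\Lambda)\vartheta^2. \tag{3.19}$$

If $2a\ge\Lambda$, then $r^2\le1+4\sigma$. Otherwise $1/a\ge\frac32$, and

$$r^2\le(1/a-1)^2+2\sigma/a+\sigma^2/a^2\le(1+C\sigma)(h-1)^2.$$

For $h>2$, tangent line bounds give

$$\ln(h-1)\le0.6h-1\le0.9\left(\tfrac23h-\ln3\right)\le0.9\,\omega.$$

So in every case $\ln r^2\le1.8\,\omega+C\theta$. By (3.18), $\mathcal L\ge-1$ now forces $\omega\le C\theta$. Thus $h$ is close to 1, and $a\ge1/h$ gives $2a-\Lambda\ge\frac12$.

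Returning to (3.19), we obtain $\ln r^2\le4\delta-\vartheta^2/4$. Then (3.18) yields

$$\frac{\vartheta^2}{4\delta}+\frac{2\omega}\delta+\frac a{25}(1+\tau^2)-c_1\ln\varrho\le C.$$

With the second inequality in (3.18), this bounds $a$, $\tau$, $|X|$, $\vartheta^2/\delta$ and $1/\varrho$. Finally,

$$\delta/\vartheta^2=a^2(\tau^2+O(\delta)),\qquad \varrho=a-1+O(\theta),$$

so $\tau$ and $a-1$ are bounded below by a positive constant. ∎

**Lemma 3.7** There are absolute constants $\delta_0,c>0$ such that, for $0<\delta\le\delta_0$, every step with $\sigma\le\bar\varepsilon$ satisfies

$$\mathcal L\le-\min\{c,\ (\bar\varepsilon-\sigma)/\theta\}.$$

**Proof** We take $c\le1$. By Lemma 3.6, it is enough to consider points of $\mathcal C$, where $\mathcal L\le L_\theta$ by (3.6). As $\theta\to0$, $L_\theta\to L_0$ in $C^2$ on compact sets. By Lemma 3.5 there is an open box $\mathcal N$ about $Y_0$ on which, for small $\theta$, the function $L_\theta$ is concave in $(a,\tau,X)$ and satisfies $\partial_\kappa L_\theta>0$ and $\partial_sL_\theta\ge1$. For small $\theta$ the box also contains $Y_\theta$.

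At a point of $\mathcal N$, raise $s$ and $\kappa$ to $\bar\varepsilon/\theta$. This increases $L_\theta$ by at least $(\bar\varepsilon-\sigma)/\theta$. By concavity and the choice of the weights, the resulting value is at most $L_\theta(Y_\theta)=0$.

On $\mathcal C\setminus\mathcal N$, the constraints $|\kappa|\le s\le\bar\varepsilon/\theta$ tend to those of Lemma 3.5. Compactness and uniform convergence give $L_\theta\le-c$ there, for some $c>0$ and all small $\theta$. ∎

**Theorem 3.3** Let Assumption 3.1 hold, and let $\phi_0=1-\delta_0$. For every $\phi\in[\phi_0,1)$ and in every dimension, Algorithm 1 is stable at $x^*$ if and only if $\varepsilon<\bar\varepsilon(\phi)$.

**Proof** Necessity is Theorem 3.1. For sufficiency, fix $\phi$ and $\varepsilon'\in(\varepsilon,\bar\varepsilon)$. We apply Lemma 3.4 to (3.16). Constants may now depend on $\phi$ and $n$.

The terms $\operatorname{tr}B_k$ and $\operatorname{tr}B_k^{-1}$ have positive weights, so they dominate any fixed multiple of the logarithms of the eigenvalues. Since

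$$q_k\ge\|F_k\|^2/\|B_k\|,\qquad \|d_k\|\le\|B_k^{-1}\|\,\|F_k\|,$$

the required lower bound on $V_k$ holds.

Let $\sigma\le\varepsilon'$. Lemma 3.7 gives $\mathcal L\le-c'$ for a fixed $c'>0$. The actual increment is

$$V_{k+1}-V_k=\mathcal L+c_2(m-1)\Delta_B+\frac2\delta\left(\frac1m-1\right)\Delta_H.$$

Put $E=(2-\Delta_B)+(1-\Delta_H)$. By (3.17) both summands are positive, and $E\ge(a+h)/5$. The logarithmic terms of $\mathcal L$ are at most $C\ln(a+h)$, by (3.17), (3.19) and $ah\ge1$. Hence $\mathcal L\le C+C\ln E-E/5$, and therefore

$$|\Delta_B|+|\Delta_H|\le E+3\le C(1-\mathcal L).$$

For $m$ close enough to 1, it follows that

$$V_{k+1}-V_k\le\mathcal L+C|m-1|(1-\mathcal L)\le-c'/2.$$

Lemma 3.4 completes the proof. ∎

**Remark** Stability is a worst-case property of the initial matrix. For $\phi$ near 1 and $\varepsilon$ near the threshold, the matrices $B_0$ of Lemma 3.2 are ill-conditioned relative to $G$. The theorems do not assert failure from matrices close to $G$.

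## IV. Numerical examples

This section evaluates the formulas above. The values are illustrations and are not used in the proofs.

Table I compares $\bar\varepsilon$ with its asymptotic form. Stability fails from $\bar\varepsilon$ onward for every listed $\phi$. It is proved for all smaller $\varepsilon$ only when $\phi\ge\phi_0$.

TABLE I. VALUES OF (1.4)

| $\phi$ | 0 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| $\bar\varepsilon(\phi)$ | 0.5774 | 0.5600 | 0.2417 | 0.0751 |
| $\frac34\sqrt{1-\phi}$ | 0.7500 | 0.5303 | 0.2372 | 0.0750 |

For an example of Lemma 3.3, apply DFP to $F(x)=Ax$ with

$$A=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad B_0=\begin{pmatrix}4&-2\\-2&2\end{pmatrix},\qquad x_0=\begin{pmatrix}-1\\3\end{pmatrix}.$$

Table II follows from (3.9) and (3.10). The residual grows by a factor of about 1.38 every two steps, close to $\Gamma(0.598)^{1/2}\approx1.39$.

TABLE II. THE FIRST STEPS OF A DFP RUN

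| $k$ | 0 | 2 | 4 | 6 |
|---|---|---|---|---|
| $\gamma_k$ | 0.600 | 0.597 | 0.598 | 0.598 |
| $D_k$ | 10.0 | 27.7 | 61.8 | 127 |
| $\lVert F_k\rVert$ | 4.47 | 6.12 | 8.41 | 11.6 |

## V. Conclusions

At a root whose Jacobian has a positive definite symmetric part, the convex Broyden class with unit steps and arbitrary positive definite initial matrices tolerates asymmetry of order $\sqrt{1-\phi}$. Near the DFP end the threshold is exactly (1.4) in every dimension, and DFP itself loses stability under any asymmetry. The constant $\phi_0$ comes from a compactness argument and has not been computed. For $\phi<\phi_0$ we have determined the threshold only up to an absolute factor.
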